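\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}

\title{The number of sparse matrices in a complete solution of tropical vector inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\maketitle

\begin{abstract}
Matrix sparsification represents the solution set of a tropical inequality $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ as a union of explicitly generated sets, each determined by a matrix that keeps one entry in every row of $\bm{B}$. We ask how many such matrices are needed for a system of $m$ scalar inequalities in a fixed number $n\geq3$ of unknowns. We prove that $O(m^{2n/3-1})$ matrices always suffice, which improves the bound $O(m^{n-1})$ given by the standard cell decomposition, and that $\Omega(m^{\lfloor2n/3\rfloor-1})$ matrices may be necessary. This determines the exact order of growth when $n$ is a multiple of three, and the exponent to within $2/3$ otherwise. We show how to compute a family of the stated size in $O(m^{2n/3})$ operations, and give numerical examples.
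\end{abstract}

\section{Introduction}

The two-sided inequality $\bm{A}\bm{x}\leq\bm{B}\bm{x}$, where $\bm{A}$ and $\bm{B}$ are $m\times n$ matrices over the $(\max,+)$-algebra, defines a tropical polyhedral cone and describes the potentials of a mean payoff game \cite{AGG}. A natural way to obtain all its solutions is to keep one entry in each row of $\bm{B}$ and set the others to zero. For the resulting matrix $\bm{G}$, the inequality $\bm{A}\bm{x}\leq\bm{G}\bm{x}$ is solved by one Kleene star, and the union over all $\bm{G}$ gives the whole solution set. In the game, the matrices $\bm{G}$ are the positional strategies of the maximizing player.

Sergeev and Wagneur \cite{SW} use this decomposition for $m=2$, and Lorenzo and de~la~Puente \cite{LP} give a related one for two-sided equations. Krivulin \cite{K20} develops the approach for arbitrary $m$ under the name of matrix sparsification, with the additional requirement that each retained entry give the maximal term in its row. Since there are up to $n^{m}$ matrices $\bm{G}$, he proposes a backtracking procedure to discard some of them, and leaves the complexity of the solution for further study. Comin \cite{Comin} enumerates all optimal positional strategies of a game and groups them by their least potentials.

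These works do not address how far the family of matrices can be reduced, by any procedure, without losing solutions. For fixed $n$, the best bound we know of is $O(m^{n-1})$, which comes from counting the cells of the tropical hyperplane arrangement defined by $\bm{B}$ (see \cite{DS}). On the other hand, Allamigeon, Gaubert and Katz \cite{AGK} prove that the solution set has only $O(m^{\lfloor(n-1)/2\rfloor})$ extreme rays.

In this paper we show that neither exponent is the right one in general. The worst-case number $N(m,n)$ of matrices needed satisfies
\begin{equation*}
N(m,n)=\Omega(m^{\lfloor2n/3\rfloor-1}),
\qquad
N(m,n)=O(m^{2n/3-1}).
\end{equation*}
In particular, $N(m,3k)=\Theta(m^{2k-1})$ for every $k\geq1$. For the other values of $n$, the bounds differ by a factor of $m^{1/3}$ or $m^{2/3}$, and we do not close this gap. The upper bound holds for arbitrary real entries, with no assumption of general position. It depends on dropping the maximality requirement, under which the worst-case number is $\Theta(m^{n-1})$.

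The upper bound follows from a geometric statement: the space can be covered by $O(m^{2n/3-1})$ convex sets on each of which, in every row, the pairs of terms whose order varies form a forest. The construction borrows three known ideas. Unknowns are merged greedily, as in Kruskal's algorithm \cite{Kruskal}. Rows left unresolved by earlier cuts supply the later cuts, as in the partition of Overmars and Yap \cite{OY}. Triples of unknowns are handled by a variant of approximate Voronoi diagrams \cite{HP,AM} built on the farthest-point ordering \cite{Gonzalez}. We prove all the properties that we need.

The rest of the paper proceeds as follows. Section~\ref{S-P} fixes the notation. Section~\ref{S-F} states the problem and gives a condition under which one matrix serves a whole region. Both bounds are proved in Section~\ref{S-B}. Section~\ref{S-C} deals with computation, and Section~\ref{S-E} contains examples.

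\section{Preliminary definitions, notation and results}
\label{S-P}

Throughout the paper $n\geq3$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $n$. We write $[n]=\{1,\ldots,n\}$.

\subsection{Matrices and vectors}

We work in the semifield $\mathbb{R}_{\max,+}$, with addition $\oplus=\max$, multiplication $+$ and zero $\mathbb{0}=-\infty$. Matrix operations are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. Scalar formulas are written in ordinary arithmetic.

A vector is \textit{regular} if it belongs to $\mathbb{R}^{n}$. A matrix is \textit{row-regular} if each row has an entry other than $\mathbb{0}$, and \textit{strictly row-monomial} if each row has exactly one such entry. The matrix $\bm{G}^{-}$ is obtained by transposing $\bm{G}$ and changing the signs of its finite entries. For a square matrix $\bm{H}$ of order $n$, we put
\begin{equation*}
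\Tr(\bm{H})=\tr\bm{H}\oplus\cdots\oplus\tr\bm{H}^{n},
\qquad
\bm{H}^{\ast}=\bm{I}\oplus\bm{H}\oplus\cdots\oplus\bm{H}^{n-1}.
\end{equation*}

\subsection{Solution of vector inequality}

If $\bm{G}$ is strictly row-monomial, then $\bm{A}\bm{x}\leq\bm{G}\bm{x}$ is equivalent to $\bm{G}^{-}\bm{A}\bm{x}\leq\bm{x}$. The latter inequality is solved by the following result (see, e.g., \cite{K15}).

\begin{theorem}
\label{T-star}
The inequality $\bm{H}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{H})\leq0$. In this case its regular solutions are the vectors $\bm{H}^{\ast}\bm{u}$ with $\bm{u}\in\mathbb{R}^{n}$.
\end{theorem}

\subsection{Zones}

A \textit{zone} is a subset of $\mathbb{R}^{n}$ defined by finitely many inequalities of the form $x_{j}-x_{k}\leq c$ or $x_{j}-x_{k}<c$. The intersection of two zones is a zone. For $S\subseteq[n]$ we use the pseudometric
\begin{equation*}
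d_{S}(\bm{x},\bm{y})
=
\max_{j,k\in S}|(x_{j}-x_{k})-(y_{j}-y_{k})|,
\end{equation*}
and denote the corresponding diameter of a set $Y$ by $\diam_{S}Y$.

\section{Complete families of sparse matrices}
\label{S-F}

Given $m\times n$ matrices $\bm{A}$ and $\bm{B}$, let $X$ be the set of regular solutions of
\begin{equation}
\bm{A}\bm{x}\leq\bm{B}\bm{x}.
\label{I-main}
\end{equation}

The set $X$ does not change if we replace $a_{ij}$ by $\mathbb{0}$ when $a_{ij}\leq b_{ij}$, and $b_{ij}$ by $\mathbb{0}$ otherwise \cite{K20}. After this \textit{refinement}, a row that is zero in $\bm{A}$ can be deleted, and a remaining row that is zero in $\bm{B}$ makes $X$ empty. As in \cite{K20}, we therefore assume that the matrices are refined and row-regular. This means that, for each $i$, the sets
\begin{equation*}
L_{i}=\{j:a_{ij}\ne\mathbb{0}\},
\qquad
R_{i}=\{j:b_{ij}\ne\mathbb{0}\}
\end{equation*}
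are nonempty and disjoint.

A \textit{selection} is a strictly row-monomial matrix $\bm{G}$ obtained from $\bm{B}$ by replacing entries with $\mathbb{0}$. It defines the set
\begin{equation*}
X(\bm{G})=\{\bm{x}\in\mathbb{R}^{n}:\bm{A}\bm{x}\leq\bm{G}\bm{x}\}\subseteq X.
\end{equation*}
A family of selections is \textit{complete} if its sets $X(\bm{G})$ cover $X$. We denote by $N(\bm{A},\bm{B})$ the least size of a complete family. The problem is to estimate the maximum $N(m,n)$ of this number over all refined row-regular $m\times n$ matrices.

The solution in \cite{K20} uses the smaller sets
\begin{equation*}
X_{0}(\bm{G})=\{\bm{x}\in\mathbb{R}^{n}:(\bm{A}\oplus\bm{B})\bm{x}\leq\bm{G}\bm{x}\}.
\end{equation*}
For these sets, the count of cells cannot be improved.

\begin{lemma}
\label{L-max}
The worst-case number of sets $X_{0}(\bm{G})$ needed to cover $X$ is $\Theta(m^{n-1})$.
\end{lemma}
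\begin{proof}
We may normalize vectors by $x_{1}=0$. The $O(m)$ hyperplanes $b_{ij}+x_{j}=b_{ik}+x_{k}$, with distinct $j,k\in R_{i}$, divide this space into $O(m^{n-1})$ faces. On each face a single selection satisfies $\bm{G}\bm{x}=\bm{B}\bm{x}$, which gives the upper bound.

For the lower bound, let $q=\lfloor m/(n-1)\rfloor\geq1$, and choose $k(j)\notin\{1,j\}$ for each $j=2,\ldots,n$. Consider the inequalities
\begin{equation*}
x_{k(j)}-2q\leq\max(x_{j},\,x_{1}+2\tau-1),
\qquad
2\leq j\leq n,
\quad
1\leq\tau\leq q,
\end{equation*}
repeated if necessary to make $m$ rows. All $(q+1)^{n-1}$ vectors with $x_{1}=0$ and $x_{j}\in\{0,2,\ldots,2q\}$ are solutions. At such a vector, each right-hand side has a unique maximal term, and the positions of these terms determine the vector. Hence no set $X_{0}(\bm{G})$ contains two of these vectors.
\end{proof}

With the sets $X(\bm{G})$, much less information about $\bm{x}$ suffices to choose a selection. Define a real matrix $\bm{C}=(c_{ij})$ by $c_{ij}=a_{ij}\oplus b_{ij}$ for $j\in L_{i}\cup R_{i}$, and $c_{ij}=0$ otherwise. Put
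\begin{equation*}
f_{ij}(\bm{x})=c_{ij}+x_{j}.
\end{equation*}
A pair $\{j,k\}$ is \textit{decided} in row $i$ on a set $Y$ if the sign of $f_{ij}-f_{ik}$ (negative, zero or positive) is constant on $Y$. The undecided pairs are the edges of a graph $\Gamma_{i}(Y)$ on $[n]$. Passing to a subset of $Y$ can only remove edges.

\begin{lemma}
\label{L-forest}
If $\Gamma_{i}(Z)$ is a forest for every $i$, then there is a selection $\bm{G}$ such that $X\cap Z\subseteq X(\bm{G})$.
\end{lemma}
\begin{proof}
Fix a row $i$, write $f_{j}=f_{ij}$, and let $Y$ be the set of vectors in $Z$ that satisfy the inequality in this row. We say that $k\in R_{i}$ dominates $j\in L_{i}$ if $f_{j}\leq f_{k}$ on $Y$. It is enough to find one $k$ that dominates all of $L_{i}$, and to keep the entry $b_{ik}$. We may assume that $Y$ is nonempty.

First we show that each $j\in L_{i}$ is dominated. Take an inclusion-minimal set $Q\subseteq R_{i}$ such that $f_{j}\leq\max_{k\in Q}f_{k}$ on $Y$. If $Q$ contains distinct indices $k$ and $k'$, then by minimality each of the conditions
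\begin{equation*}
f_{k}\geq f_{j}>f_{k'},
\qquad
f_{k'}\geq f_{j}>f_{k}
\end{equation*}
holds at some point of $Y$. Then $j,k,k'$ form a triangle in $\Gamma_{i}(Z)$, which is impossible. Hence $Q$ has one element.

Now let $Q\subseteq R_{i}$ be an inclusion-minimal set such that each $j\in L_{i}$ is dominated by a member of $Q$. Suppose that $Q$ contains distinct indices $k$ and $k'$. By minimality, some $j$ is dominated by $k$ but not by $k'$, and some $j'$ is dominated by $k'$ but not by $k$. Thus each of the conditions
\begin{equation*}
f_{k}\geq f_{j}>f_{k'}\geq f_{j'},
\qquad
f_{k'}\geq f_{j'}>f_{k}\geq f_{j}
\end{equation*}
holds at some point of $Y$. The four indices are distinct, and all four pairs between $\{j,k\}$ and $\{j',k'\}$ are undecided. They form a cycle in $\Gamma_{i}(Z)$, so again $Q$ must have one element.
\end{proof}

The configuration excluded in the last step is the one that appears in Fishburn's characterization of interval orders \cite{Fishburn}.

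\section{Size of a complete family}
\label{S-B}

We first construct systems that need many selections. Then we introduce two types of elementary subdivisions, and combine them into a cover of $\mathbb{R}^{n}$ to which Lemma~\ref{L-forest} applies.

\subsection{Lower bound}

The construction splits the unknowns into triples and at most two pairs. Each triple contributes one independent parameter for its shape, and each group except the first contributes one for its position.

\begin{theorem}
\label{T-lower}
Let $e=\lfloor2n/3\rfloor-1$. For every integer $q\geq1$ there is a system \eqref{I-main} with $m=eq$ rows, none of which follows from the others, such that
\begin{equation*}
N(\bm{A},\bm{B})\geq(q+1)^{e}.
\end{equation*}
Its finite coefficients are integers of absolute value $O(m^{2})$.
\end{theorem}
\begin{proof}
Put $\beta=\lceil n/3\rceil$ and $\gamma=n-2\beta$. Then $0\leq\gamma\leq\beta$ and $\gamma+\beta-1=e$. We name the unknowns $\xi_{s},\zeta_{s}$ for $1\leq s\leq\beta$, and $\eta_{s}$ for $1\leq s\leq\gamma$. Let $D=2q+1$ and $\theta_{\tau}=(2\tau-1)D$. For each $\tau=1,\ldots,q$, take the inequalities
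\begin{align}
\zeta_{s}
&\leq
\max(\xi_{s}-\tau,\,\eta_{s}+\tau-1),
&&1\leq s\leq\gamma,
\label{I-shape}
\\
\max(\zeta_{s}+\tau-q,\,\zeta_{1}+\theta_{\tau})
&\leq
\max(\xi_{s},\,\xi_{1}+\theta_{\tau}),
&&2\leq s\leq\beta.
\label{I-position}
\end{align}
The matrices of this system are refined and row-regular.

Choose $u_{1},\ldots,u_{\gamma}$ and $v_{2},\ldots,v_{\beta}$ in $\{0,\ldots,q\}$, and put $v_{1}=0$ and $u_{s}=0$ for $s>\gamma$. These parameters define a vector by
\begin{equation}
\zeta_{s}=2Dv_{s},
\qquad
\xi_{s}=\zeta_{s}+u_{s},
\qquad
\eta_{s}=\zeta_{s}-u_{s}.
\label{E-witness}
\end{equation}

In \eqref{I-shape}, the first term on the right is at least $\zeta_{s}$ exactly when $u_{s}\geq\tau$, and the second exactly when $u_{s}<\tau$. In \eqref{I-position}, if $v_{s}\geq\tau$, then $\zeta_{s}\geq\theta_{\tau}+D$, and hence
\begin{equation*}
\xi_{s}\geq\zeta_{s}+\tau-q>\xi_{1}+\theta_{\tau}\geq\zeta_{1}+\theta_{\tau}.
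\end{equation*}
If $v_{s}<\tau$, then $\zeta_{s}\leq\theta_{\tau}-D$, and hence
\begin{equation*}
\xi_{1}+\theta_{\tau}\geq\zeta_{1}+\theta_{\tau}>\xi_{s}\geq\zeta_{s}+\tau-q.
\end{equation*}
Thus in every row exactly one term on the right reaches the left-hand side. The vector \eqref{E-witness} therefore lies in $X(\bm{G})$ for exactly one selection $\bm{G}$, and this selection determines all the parameters. A complete family must contain all these $(q+1)^{e}$ selections.

It remains to violate each row while keeping the others. For row $(s,\tau)$ of \eqref{I-shape}, take a vector \eqref{E-witness} with $u_{s}=\tau-1$, and decrease $\eta_{s}$ by one. For row $(s,\tau)$ of \eqref{I-position}, take a vector with $u_{s}=0$ and $v_{s}=\tau$, and decrease $\xi_{s}$ to $\zeta_{s}+\tau-q-1$. In both cases the chosen row fails. The rows $(s,\tau')$ of the same type hold by their first term if $\tau'<\tau$, and by their second term if $\tau'>\tau$. Every other row holds by a term that has not changed.
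\end{proof}

\subsection{Line and plane tests}

A \textit{test} has a \textit{support} $S\subseteq[n]$ and a finite list of zones, called \textit{cells}, that cover $\mathbb{R}^{n}$. Each cell $K$ has a \textit{width} in $[0,\infty]$, which is at least $\diam_{S}K$. The width of the test \textit{at} $\bm{x}$ is the least width of a cell containing $\bm{x}$. For each test we also specify when a set \textit{settles} it; this property will be inherited by subsets.

A \textit{line test} has support $\{j,k\}$ and is given by a finite set $\Lambda\subset\mathbb{R}$. Its cells are defined by $x_{j}-x_{k}\in J$, where $J$ is a point of $\Lambda$ or a component of $\mathbb{R}\setminus\Lambda$. The width of a cell is the length of $J$. A set settles the test if it lies in one cell.

The \textit{plane test} with a three-element support $S$ is defined as follows. Write $d=d_{S}$ and $\bm{p}_{i}=(-c_{i1},\ldots,-c_{in})$. Then $d(\bm{x},\bm{p}_{i})$ is the largest absolute value of the three \textit{differences of row} $i$, namely $f_{ij}(\bm{x})-f_{ik}(\bm{x})$ for $j<k$ in $S$. Since the largest of these absolute values is the sum of the other two, we have
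\begin{equation}
d(\bm{x},\bm{p}_{i})>2\rho
\ \Longrightarrow\
\text{two differences of row $i$ lie outside $[-\rho,\rho]$ at $\bm{x}$}.
\label{E-two}
\end{equation}

For this test, number the rows so that each $\bm{p}_{t}$ with $t\geq2$ is farthest from $\{\bm{p}_{1},\ldots,\bm{p}_{t-1}\}$ among the remaining points. Let $r_{t}$ be its distance from that set, and put $r_{1}=\infty$. The sequence $r_{t}$ is nonincreasing. By the choice of the order, for any $\rho>0$ every $\bm{p}_{i}$ is within distance $\rho$ of a point $\bm{p}_{t}$ with $r_{t}>\rho$.

The cells of the plane test are the $m$ zones
\begin{equation*}
K_{t}=\{\bm{x}:d(\bm{x},\bm{p}_{t})\leq10r_{t}\},
\end{equation*}
and $K_{t}$ has width $20r_{t}$. In particular, $K_{1}=\mathbb{R}^{n}$. A set settles the test if, in every row, at least two of the three pairs in $S$ are decided on it.

The next result shows that a test can be settled at constant cost wherever its cells are wide.

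\begin{lemma}
\label{L-settle}
Let $T$ be a test with support $S$, let $w\in[0,\infty]$, and let $Z$ be a zone with $\diam_{S}Z\leq nw$. Then there are $O(1)$ zones contained in $Z$, each settling $T$, whose union contains every $\bm{x}\in Z$ at which $T$ has width at least $w$.
\end{lemma}
\begin{proof}
If $w=0$, then $Z$ itself settles $T$. Assume that $w>0$.

For a line test, intersect $Z$ with the cells of width at least $w$. An interval of finite length $nw$ meets at most $n+2$ disjoint intervals of length at least $w$, and there are at most two cells of infinite width. This proves the claim.

Consider a plane test. If $w<\infty$, put $\delta=w/150$ and cut $Z$ into at most $(150n)^{3}$ nonempty zones $Z'$ with $\diam_{S}Z'\leq\delta$. For each $Z'$, choose $\bm{z}\in Z'$ and let
\begin{equation*}
I=\{i:d(\bm{z},\bm{p}_{i})\leq2\delta\}.
\end{equation*}
By \eqref{E-two}, two pairs are decided on $Z'$ in every row outside $I$. If $w=\infty$, take $Z'=Z$ and $I=[m]$ instead.

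If $I$ is empty, we keep $Z'$. Otherwise, fix $i_{0}\in I$ and let $h$ be the diameter of $\{\bm{p}_{i}:i\in I\}$. The differences of any row in $I$ deviate from those of row $i_{0}$ by at most $h$. Cut $Z'$ into at most $27$ zones, according to whether each difference of row $i_{0}$ is below $-h$, in $[-h,h]$, or above $h$, and keep those that settle $T$. If $h=0$, they all do.

Suppose that $h>0$ and that $T$ has width at least $w$ at $\bm{x}\in Z'$. We verify that the zone containing $\bm{x}$ is kept. Take two points with indices in $I$ at distance $h$. They are within $h/3$ of points $\bm{p}_{s}$ and $\bm{p}_{t}$ with $r_{s},r_{t}>h/3$. Necessarily $s\ne t$, say $s<t$. Then
\begin{equation*}
h/3<r_{t}\leq d(\bm{p}_{s},\bm{p}_{t})\leq5h/3,
\qquad
d(\bm{p}_{t},\bm{p}_{i_{0}})\leq4h/3.
\end{equation*}
The width of $K_{t}$ is at most $100h/3$. This is less than $w$, since either $w=\infty$ or $h\leq4w/150$. Hence $\bm{x}\notin K_{t}$, and
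\begin{equation*}
d(\bm{x},\bm{p}_{i_{0}})>10h/3-4h/3=2h.
\end{equation*}
By \eqref{E-two}, two differences of row $i_{0}$ lie outside $[-h,h]$ at $\bm{x}$. Each stays on the same side of this interval throughout the zone containing $\bm{x}$. The two corresponding pairs are therefore decided on this zone in every row of $I$.
\end{proof}

\subsection{Upper bound}

We now construct the cover. It depends only on $\bm{C}$, and not on the side of the inequality on which each term stands.

\begin{theorem}
\label{T-cover}
For every real $m\times n$ matrix $\bm{C}$, the space $\mathbb{R}^{n}$ can be covered by $O(m^{2n/3-1})$ zones $Z$ such that all graphs $\Gamma_{1}(Z),\ldots,\Gamma_{m}(Z)$ are forests.
\end{theorem}
\begin{proof}
We build a rooted tree of zones, bound its size, and check that its terminal zones cover $\mathbb{R}^{n}$ and have the required property.

\textit{The line tests.}
For $j<k$, the sign of $f_{ij}-f_{ik}$ is determined by the position of $x_{j}-x_{k}$ relative to the \textit{threshold} $c_{ik}-c_{ij}$. Sort these $m$ thresholds, with repetitions, and mark every $\lceil m^{2/3}\rceil$-th one. At most $m^{1/3}$ are marked, and an interval without marked values contains the thresholds of at most $m^{2/3}$ rows.

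For $I\subseteq[m]$, let $T_{jk}(I)$ be the line test whose set $\Lambda$ consists of the marked thresholds and the thresholds of the rows in $I$. It has $O(m^{1/3}+|I|)$ cells. On any set that settles it, the pair $\{j,k\}$ is decided in all rows of $I$, and is undecided in at most $m^{2/3}$ rows.

\textit{The tree.}
Each node carries a nonempty zone $Z$, a partition $\pi$ of $[n]$ into blocks, a number $W\in[0,\infty]$ and a set $\mathcal{T}$ of tests. At the root, $Z=\mathbb{R}^{n}$, all blocks are singletons, $W=0$ and $\mathcal{T}$ is empty. A node is \textit{terminal} if it has one block.

A row $i$ is \textit{open} at a node if $\Gamma_{i}(Z)$ has an edge inside a block. The following tests are \textit{available} at the node:
\begin{itemize}
\item
for $j<k$ in different blocks, the test $T_{jk}(I)$, where $I$ is empty if both blocks are singletons, $I$ is the set of open rows if exactly one is a singleton, and $I=[m]$ if neither is;
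\item
for three indices in three different blocks, the plane test on these indices.
\end{itemize}

The children of a nonterminal node are obtained by making all possible choices in the following steps, and discarding empty zones.
\begin{enumerate}
\item
Choose an available test and one of its cells, of width $w$. Intersect $Z$ with the cell, and merge the blocks that meet the support of the test.
\item
If $w\geq W$, replace $W$ by $w$, and replace $\mathcal{T}$ by the set of all tests available at the parent node. Otherwise, leave $W$ and $\mathcal{T}$ unchanged.
\item
Take in turn each test of $\mathcal{T}$ whose support now lies in one block. Apply Lemma~\ref{L-settle} to this test, the number $W$ and the current zone, and replace the zone by one of those obtained.
\end{enumerate}

To see that Step~3 is legitimate, note that $W$ is the largest width chosen in Step~1 along the path from the root. Any two indices in a block are joined by a chain of at most $n-1$ pairs, each contained in the support of a chosen test. Hence $\diam_{S}Z\leq nW$ whenever $S$ lies in a block.

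We use the following property of the tree twice.
\begin{itemize}
\item[$(\ast)$]
If a set $V$ with $|V|\geq2$ lies in one block at a node with zone $Z$, then the node has an ancestor $\nu$ at which $V$ does not lie in one block, and such that $Z$ settles all tests available at $\nu$ with support in $V$.
\end{itemize}
Indeed, consider the first node on the path from the root at which $V$ lies in one block. Step~2 always replaces $\mathcal{T}$ on leaving the root. Thus the set $\mathcal{T}$ of this node consists of the tests available at some proper ancestor $\nu$. Step~3 has settled all those with support in $V$, and they remain settled on smaller zones.

\textit{The number of nodes.}
By $(\ast)$ with $V=\{j,k\}$, each pair inside a block is undecided in at most $m^{2/3}$ rows. Every node therefore has $O(m^{2/3})$ open rows.

Let $|\pi|$ be the number of blocks and $\sigma(\pi)$ the number of singleton blocks, and put
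\begin{equation*}
\kappa(\pi)=\frac{2n}{3}-|\pi|+\frac{\sigma(\pi)}{3}.
\end{equation*}
Then $\kappa=0$ at the root, and $\kappa\leq2n/3-1$ for every partition. The possibilities in Step~1 are as follows.
\begin{center}
\begin{tabular}{lcc}
Merged blocks & Number of cells & Increase of $\kappa$\\
\hline
two singletons & $O(m^{1/3})$ & $1/3$\\
a singleton and a larger block & $O(m^{2/3})$ & $2/3$\\
two larger blocks & $O(m)$ & $1$\\
any three blocks & $m$ & at least $1$
\end{tabular}
\end{center}
There are $O(1)$ available tests, and Step~3 multiplies the number of choices by $O(1)$. Hence a node with partition $\pi$ has $O(m^{\kappa(\pi')-\kappa(\pi)})$ children with partition $\pi'$. We multiply these bounds along a chain of partitions. Since the length and the number of such chains are bounded in terms of $n$, the tree has $O(m^{2n/3-1})$ nodes.

\textit{The terminal zones cover $\mathbb{R}^{n}$.}
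Given $\bm{x}$, we descend from the root so that at each node $\bm{x}\in Z$ and every test of $\mathcal{T}$ has width at least $W$ at $\bm{x}$. In Step~1, choose a cell of least width among all cells of all available tests that contain $\bm{x}$. The condition on $\mathcal{T}$ then holds after either alternative of Step~2. By Lemma~\ref{L-settle}, every choice in Step~3 can be made so as to retain $\bm{x}$. The number of blocks decreases each time, so we reach a terminal node.

\textit{The graphs are forests.}
Suppose that $\Gamma_{i}(Z)$ has a cycle for some terminal zone $Z$. Apply $(\ast)$ to the vertex set of the cycle, and consider the blocks at the resulting ancestor $\nu$. Some edge $\{j,k\}$ of the cycle joins two different blocks. If neither were a singleton, the line test for this pair would decide it in every row. We may thus assume that $\{j\}$ is a block.

Let $l\ne j$ be the other neighbour of $k$ on the cycle. If $l$ lies in the block of $k$, then row $i$ is open at $\nu$, because the zone of $\nu$ contains $Z$. The line test for $\{j,k\}$ then decides this pair in row $i$, a contradiction. Otherwise $j$, $k$ and $l$ lie in three different blocks, and $Z$ settles their plane test. This is also impossible, since both $\{j,k\}$ and $\{k,l\}$ are undecided in row $i$.
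\end{proof}

\subsection{Representation of solution}

Combining the above results, we obtain the answer to the problem of Section~\ref{S-F}.

\begin{corollary}
\label{C-main}
For any refined row-regular $m\times n$ matrices $\bm{A}$ and $\bm{B}$, there is a family $\mathcal{G}$ of $O(m^{2n/3-1})$ selections such that the regular solutions of \eqref{I-main} are exactly the vectors
\begin{equation*}
\bm{x}=(\bm{G}^{-}\bm{A})^{\ast}\bm{u},
\qquad
\bm{G}\in\mathcal{G},
\qquad
\bm{u}\in\mathbb{R}^{n}.
\end{equation*}
With $e=\lfloor2n/3\rfloor-1$ and $m\geq e$, we have
\begin{equation*}
(m/e)^{e}\leq N(m,n)=O(m^{2n/3-1}).
\end{equation*}
In particular, $N(m,n)=\Theta(m^{2n/3-1})$ if $n$ is divisible by three.
\end{corollary}
\begin{proof}
Lemma~\ref{L-forest} assigns a selection to each zone of Theorem~\ref{T-cover}, and these selections form a complete family. By Theorem~\ref{T-star}, those with $\Tr(\bm{G}^{-}\bm{A})>0$ can be removed, and the others give the stated representation. For the lower bound, apply Theorem~\ref{T-lower} with $q=\lfloor m/e\rfloor$ and repeat rows to make their number $m$. Repeating rows cannot decrease $N(\bm{A},\bm{B})$.
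\end{proof}

Note that $e>\lfloor(n-1)/2\rfloor$ for $n=6$ and for all $n\geq8$. In these dimensions, the smallest complete family can exceed the number of generators of the solution set by a power of $m$, even when the system has no redundant rows. No improvement of the backtracking rules in \cite{K20} can avoid this while the sets obtained are required to cover $X$. The lower bound does not apply to methods that look only for generators.

\section{Computational implementation of solution}
\label{S-C}

The proof of Theorem~\ref{T-cover} gives a procedure for finding the family $\mathcal{G}$. We estimate its cost in arithmetic operations and comparisons.

\subsection{Generation of zones}

Sorting the thresholds and finding the farthest-point orders take $O(m^{2})$ operations. A zone is stored as at most $n(n-1)$ strict or nonstrict bounds on differences. By Fourier--Motzkin elimination, $O(1)$ operations suffice to test it for emptiness, find a point in it, or find the range of a difference on it.

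It follows that the open rows and the available tests at a node are found in $O(m)$ operations. One application of Lemma~\ref{L-settle} has the same cost, since $h$ is the largest of the ranges of three lists of thresholds. The count in the proof of Theorem~\ref{T-cover} also bounds the number of discarded choices. The whole tree is therefore generated in $O(m\cdot m^{2n/3-1})$ operations.

\subsection{Derivation of generating matrices}

For a terminal zone $Z$ and a row $i$, the vectors of $Z$ that satisfy this row form a union of at most $n$ zones. Hence a column that dominates all of $L_{i}$, as in the proof of Lemma~\ref{L-forest}, is found in $O(1)$ operations. The matrices $\bm{G}$, $\bm{G}^{-}\bm{A}$ and $(\bm{G}^{-}\bm{A})^{\ast}$, together with the trace condition, thus take $O(m)$ operations per zone.

Since $n\geq3$, the representation in Corollary~\ref{C-main} is computed in $O(m^{2n/3})$ operations in all. When $n$ is divisible by three, this is optimal in the worst case for any procedure that writes out a complete family, because each selection has $m$ finite entries.

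\section{Numerical examples}
\label{S-E}

The first example explains the role of the cycles in Lemma~\ref{L-forest}, and the second illustrates the lower bound.

\begin{example}
Consider the inequality $\max(x_{1},x_{2})\leq\max(x_{3},x_{4})$ on the zone $Z$ given by $x_{1}<x_{3}$ and $x_{2}<x_{4}$. Every vector of $Z$ is a solution. The undecided pairs are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$, which form a cycle of length four.

The vector $(2,0,3,1)$ of $Z$ forces us to keep the term $x_{3}$, whereas $(0,2,1,3)$ forces the term $x_{4}$. Thus a zone that consists entirely of solutions may still need more than one selection. Inequalities \eqref{I-position} are built on this effect.
\end{example}

\begin{example}
Let $n=6$ and $q=1$ in Theorem~\ref{T-lower}. With the unknowns in the order $\xi_{1},\eta_{1},\zeta_{1},\xi_{2},\eta_{2},\zeta_{2}$, the matrices are
\begin{equation*}
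\bm{A}
=
\left(
\begin{array}{cccccc}
\mathbb{0} & \mathbb{0} & 0 & \mathbb{0} & \mathbb{0} & \mathbb{0}
\\
\mathbb{0} & \mathbb{0} & \mathbb{0} & \mathbb{0} & \mathbb{0} & 0
\\
\mathbb{0} & \mathbb{0} & 3 & \mathbb{0} & \mathbb{0} & 0
\end{array}
\right),
\quad
\bm{B}
=
\left(
\begin{array}{rccrcc}
-1 & 0 & \mathbb{0} & \mathbb{0} & \mathbb{0} & \mathbb{0}
\\
\mathbb{0} & \mathbb{0} & \mathbb{0} & -1 & 0 & \mathbb{0}
\\
3 & \mathbb{0} & \mathbb{0} & 0 & \mathbb{0} & \mathbb{0}
\end{array}
\right).
\end{equation*}
The parameters $(u_{1},u_{2},v_{2})=(1,0,1)$ give $\bm{x}=(1,-1,0,6,6,6)$ and $\bm{A}\bm{x}=(0,6,6)$. The terms on the right in the three rows are $(0,-1)$, $(5,6)$ and $(4,6)$, so the selection must keep $b_{11}$, $b_{25}$ and $b_{34}$. The other seven choices of parameters force the other seven selections.

For $q=100$, the same construction has $300$ rows and needs at least $101^{3}=1\,030\,301$ selections. By \cite[Theorem~1]{AGK}, a cone given by $m$ inequalities in six unknowns has at most $(m+3)(m+2)$ extreme rays, which here is $91\,506$.
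\end{example}

\section{Conclusion}

We have estimated how many strictly row-monomial matrices are needed to describe all regular solutions of a two-sided tropical inequality in a fixed number of unknowns. If each retained entry must give a maximal term, the worst-case exponent of $m$ is $n-1$. If the term need only reach the left-hand side, the exponent lies between $\lfloor2n/3\rfloor-1$ and $2n/3-1$. For $n$ divisible by three, both the size of the family constructed and the cost of computing it are optimal in the worst case up to a constant factor.

The exact order for the other values of $n$ remains open. The cover in Theorem~\ref{T-cover} does not use the tropical convexity of the solution set, and it would be interesting to know whether this property brings the exponent down to $\lfloor2n/3\rfloor-1$. We have also made no attempt to optimize the dependence of the constants on $n$.

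\end{document}
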